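# Tangle-Free Hyper Strategy Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) quantifies over strategies and compares the plays they produce. Its model-checking problem is undecidable. Beutner and Finkbeiner proved it decidable for HyperSL[SPE], a fragment in which each strategy contributes to only one path, and asked for fragments that exploit the structure of the temporal formula. We associate with every formula a *dependency graph*, which records the quantifier prefix, the strategies used on each path, and the pairs of paths that meet inside a temporal subformula. We prove that model checking is decidable whenever this graph avoids a kind of walk that we call a *tangle*. For $k$ quantifier blocks the problem is in $2k$-EXPTIME, whatever the number of paths. The resulting fragment contains both HyperSL[SPE] and strategy logic with Boolean goals. The criterion is exact: for every dependency graph with a tangle, there is a set of agents over which model checking the formulas with that graph is undecidable. Undecidability already arises for a conjunction of two HyperSL[SPE] formulas that share one strategy variable.

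## 1 Introduction

Specifications of multi-agent systems connect different plays in two ways. They can *share* a strategy between plays, as in strategy logic (SL) [9, 19]. They can also *compare* plays step by step, as in logics for hyperproperties [3, 13]. Each mechanism alone has a decidable model-checking (MC) problem. HyperSL, introduced by Beutner and Finkbeiner [4], offers both, and its MC problem is undecidable.

The main algorithmic theorem of [4] restores decidability for HyperSL[SPE]. There, the prefix is cut into one segment per path, and each path uses only the strategies of its own segment. This rules out sharing between paths. Consider the motivating example of [4], a Nash equilibrium in which every agent $i$ wants to reach $g_i$ as early as possible:

$$\exists x_1\ldots x_n.\,\forall y.\ \Big(\bigwedge_{i=1}^n (\neg g_i)_{\pi_i}\,\mathsf W\,(g_i)_{\pi}\Big)\big[\pi:\vec x,\ \pi_1:\vec x[1\mapsto y],\ldots,\pi_n:\vec x[n\mapsto y]\big]. \tag{1}$$

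For $n\ge2$, this formula lies outside HyperSL[SPE]. So do ordinary SL formulas that use a strategy in several profiles. What makes (1) manageable is its body: two deviations $\pi_i,\pi_j$ are never compared with each other. Beutner and Finkbeiner leave fragments that inspect the body as an open direction. They suggest that sharing should be harmless if the paths involved occur in different conjuncts.

**HyperSL[TF].** We view the body as a Boolean combination of temporal *goals*, and we record sharing and comparison in a single dependency graph (Section 4). A tangle is a walk in this graph along which a player can question two earlier strategies, or one strategy twice, about different but related histories. HyperSL[TF] consists of the tangle-free formulas.

**Expressiveness of HyperSL[TF].** The fragment contains HyperSL[SPE], SL with Boolean goals, and formula (1). It also expresses the existence of one strategy that meets several HyperSL[SPE] specifications at once (Section 5).

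**Model Checking.** We show that MC for HyperSL[TF] is decidable (Theorem 1), and in $2k$-EXPTIME for $k$ quantifier blocks (Theorem 2). Conversely, every dependency graph with a tangle has an undecidable MC problem (Theorem 3). This converse allows arbitrary Boolean combinations of goals and uses a set of agents that depends on the graph. Thus HyperSL[TF] is the largest decidable fragment defined by dependency graphs alone. Finally, placing paths in different conjuncts does not suffice for decidability, even with two agents (Proposition 3).

## 2 Related Work

The closest result is the decidability of HyperSL[SPE] [4], which extends algorithms for HyperATL\* and HyperATL\*$_S$ [3, 5]. These follow the treatment of HyperLTL [13] and eliminate paths with word automata. Algorithms for SL eliminate strategies with tree automata [9, 19]. We interleave both techniques and determine when this is possible. Our passage from tree automata to word automata is a special case of narrowing [18]. For the related contrast between path and set quantification on trees with an equal-level predicate, see [22].

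HyperSL can be translated into SL with imperfect information [6]. That translation gives different paths incomparable observations, so the decidability of hierarchical instances [2] does not apply directly. Nash equilibria under $\omega$-automatic preferences have been decided for turn-based games by dedicated methods [7, 8]. We use such equilibria only as an illustration.

Classifying formulas by a prefix and a graph follows Chen and Dalmau [11], who study tractability on finite structures. Our normal form is an instance of the classical technique of pushing quantifiers inward (see [10]). Obtaining undecidability by cross-examining two strategies is familiar from distributed synthesis [14, 21] and HyperLTL synthesis [12]. Here the questions must be relayed through strategies of both players, and one path may have to serve both questions.

## 3 Preliminaries

**Concurrent Game Structures.** The finite sets $\mathit{Agts}$ of agents and $\mathit{AP}$ of propositions are part of the input. A concurrent game structure (CGS) is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ with finite sets $S$ of states and $\mathbb A$ of actions, an initial state $s_0$, transitions $\kappa:S\times\mathbb A^{\mathit{Agts}}\to S$, and labels $L:S\to2^{\mathit{AP}}$. A strategy is a map $S^+\to\mathbb A$. A state and one strategy per agent determine a play in $S^\omega$.

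**HyperSL.** A formula has the form

$$\varphi=\mathbb Q_1x_1\cdots\mathbb Q_nx_n.\ \psi[\pi_1:\vec x_{\pi_1},\ldots,\pi_m:\vec x_{\pi_m}].$$

The quantifiers range over strategies. Each profile $\vec x_\pi$ maps agents to strategy variables, and the path variable (or *path*) $\pi$ denotes the resulting play. The body $\psi$ is an LTL formula over atoms $a_\pi$, evaluated synchronously on these plays. It may also contain atoms $\varphi'_\pi$, which evaluate a closed formula $\varphi'$ in the current state of $\pi$.

We write $\mathit{Var}(\pi)$ for the range of $\vec x_\pi$. We assume that each strategy variable is quantified once and used on some path. Paths with equal profiles are identified.

**Alternating Automata.** We use the following standard facts. All translations are effective.

**Proposition 1.**

1. *Alternating parity tree automata (APTs) are closed under Boolean operations with linear growth. An APT with $n$ states has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n)}$ states. On words, the latter can be taken to be a Büchi automaton* [20].
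2. *An LTL formula has an equivalent alternating word automaton with linearly many states* [23].
3. *Every first-order property of $\omega$-words is expressible in LTL* [15, 17].

## 4 Tangle-Free Hyper Strategy Logic

Split the prefix of $\varphi$ into maximal *blocks* of equal quantifiers, numbered $1,\ldots,k$ from the outside in. The *goals* of $\varphi$ are the maximal subformulas of its body whose outermost operator is not Boolean.

**Definition 1.** The vertices of the *dependency graph* $D(\varphi)$ are the strategy variables and paths of $\varphi$.

- A *binding edge* joins $\pi$ to each $x\in\mathit{Var}(\pi)$.
- A *comparison edge* joins two distinct paths that occur in a common goal.

The *level* $\ell(x)$ of a strategy variable is the number of its block. For a path, $\ell(\pi)=\max_{x\in\mathit{Var}(\pi)}\ell(x)$. Each vertex is labeled with its level, and is *existential* or *universal* according to the block of that level.

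A walk may repeat vertices and edges. It is *simple* if it repeats no vertex. The *interior* of a walk $v_0v_1\cdots v_{n+1}$ is $v_1\cdots v_n$, and its *depth* is the least level in the interior.

**Definition 2.** A walk $v_0\cdots v_{n+1}$ is a *tangle* if:

- **(T1)** it uses a comparison edge;
- **(T2)** its ends are strategy variables, and its depth minus $\max(\ell(v_0),\ell(v_{n+1}))$ is positive and odd;
- **(T3)** between any two occurrences of a path $\pi$, it visits a vertex of level less than $\ell(\pi)$.

A formula belongs to HyperSL[TF] if neither its dependency graph nor that of a nested formula contains a tangle.

The comparison edge in (T1) turns one question into a different one. By (T2), the player who starts asking is the opponent of the later end. Condition (T3) reflects that a play carries only one question. To use it twice, the questions must have been fixed at an earlier level.

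A finite automaton reading the walk can check all three conditions, so membership in HyperSL[TF] is decidable.

**Example 1.** Take the prefix $\exists x\exists x'\forall y\exists z\exists z'$ and the paths $\pi:(x,z)$, $\pi':(x',z')$ and $\rho:(y,y)$. Compare only $\pi$ and $\pi'$. The component of the comparison edge has only the levels $1$ and $3$, so there is no tangle. If we instead bind $\rho$ to $(y,z)$, then $y\,\rho\,z\,\pi\,\pi'\,x'$ is a tangle, although $\rho$ is still compared with nothing. △

## 5 Expressiveness of HyperSL[TF]

### 5.1 HyperSL[SPE] and HyperSL[TF]

A formula is in HyperSL[SPE] if its prefix can be written as $\flat_1\cdots\flat_m$ so that $\flat_i$ quantifies all of $\mathit{Var}(\pi_i)$, and likewise for its nested formulas [4].

**Lemma 1.** *Every HyperSL[SPE] formula is in HyperSL[TF].*

*Proof.* Each strategy variable has exactly one neighbor. Let $\mathit{lo}(\pi)$ be the least level in $\mathit{Var}(\pi)$. Then $\ell(\pi_a)\le\mathit{lo}(\pi_b)$ whenever $a<b$.

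Suppose there is a tangle of depth $j$. Its first and last interior vertices are paths with $\mathit{lo}<j\le\ell$, so they are the same path $\pi$. Choose consecutive occurrences of $\pi$ with a comparison edge between them. The vertices in between are other paths and their strategy variables. Their levels are at most $\mathit{lo}(\pi)$ or at least $\ell(\pi)$. The first alternative is impossible in the interior, so (T3) fails. ∎

### 5.2 SL and HyperSL[TF]

**Lemma 2.** *If each goal of $\varphi$ mentions at most one path of level greater than $1$, then $D(\varphi)$ has no tangle.*

*Proof.* Both endpoints of a comparison edge in a tangle are interior, so both have level greater than $1$. ∎

This covers SL with Boolean goals [19], where each goal mentions one path. It also covers (1).

**Example 2.** Let the LTL formula $\mathit{better}_i(\pi',\pi)$ say that agent $i$ prefers $\pi'$ to $\pi$. The following formula expresses nonemptiness of the core (cf. [16]), meaning that every deviation of a coalition can be answered so that some member does not gain:

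$$\exists\vec x.\,\forall\vec y.\,\exists\vec z.\ \bigwedge_{\emptyset\ne C\subseteq\mathit{Agts}}\ \bigvee_{i\in C}\neg\mathit{better}_i(\pi_C,\pi).$$

Here $\pi$ is bound to $\vec x$. On $\pi_C$, agent $i$ plays $y_i$ if $i\in C$ and $z_{C,i}$ otherwise. Lemma 2 applies. △

### 5.3 Combining Specifications

**Lemma 3.** *Let $X$ be a set of strategy variables, and let $\exists X.\varphi_1,\ldots,\exists X.\varphi_n$ be in HyperSL[TF]. For every positive Boolean combination $\beta$, the property $\exists X.\beta(\varphi_1,\ldots,\varphi_n)$ is expressible in HyperSL[TF].*

*Proof.* Rename all variables outside $X$ apart. Pull the quantifiers to the front and merge blocks of equal level, counting the block of $X$ as level $1$. The new graph is the union of the given graphs, glued along vertices of level $1$. The interior of a tangle is connected and avoids level $1$, so a tangle would lie in one of the given graphs. ∎

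For instance, we can ask for one strategy that satisfies both the optimal-planning and the non-inference specification of [4].

## 6 Model Checking of HyperSL[TF]

This section proves the following.

**Theorem 1.** *Model checking for HyperSL[TF] is decidable.*

Fix a CGS $\mathcal G$, a state $\dot s$, and a HyperSL[TF] formula $\varphi$ with $k$ blocks and body $\psi$. Until Section 6.4, we assume that $\varphi$ has no nested formulas.

### 6.1 Quantifying over Paths

We first treat paths as variables in their own right. A path $\pi$ ranges over *records*

$$(r_0,\alpha_0)(r_1,\alpha_1)\cdots\in(S\times\mathbb A^{\mathit{Var}(\pi)})^\omega.$$

We use three kinds of atoms:

- $\mathit{Run}(\pi)$ says that $r_0=\dot s$ and $r_{n+1}=\kappa(r_n,\alpha_n\circ\vec x_\pi)$ for all $n$.
- $\mathit{Fol}(\pi,x)$, for $x\in\mathit{Var}(\pi)$, says that $\alpha_n(x)=f_x(\dot s\,r_1\cdots r_n)$ for all $n$, where $f_x$ is the value of $x$.
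- Each goal is an atom, evaluated on the state components of the records.

Let $V_i$ be the set of vertices of level $i$, and let $Q_i$ be their quantifier. Let $G_i$ be the conjunction of all $\mathit{Run}$ and $\mathit{Fol}$ atoms of the paths in $V_i$. Once the strategies of level at most $i$ are fixed, $G_i$ has exactly one solution, and that solution records the actual plays. Hence $\varphi$ holds in $\dot s$ if and only if

$$Q_1V_1\cdots Q_kV_k.\ G_1\circ_1\big(G_2\circ_2\cdots(G_k\circ_k\psi)\big) \tag{2}$$

is true. Here $\circ_i$ is $\wedge$ for existential blocks and $\to$ for universal blocks.

### 6.2 Summarizing Valuations

We encode a valuation of the free variables of a formula as a labeling of the tree $S^*$. Node $u$ carries the action $f_x(\dot s u)$ for each strategy variable $x$, and letter number $|u|$ of the record of each path.

A formula is *regular* if we can compute an APT that accepts an encoding exactly when the valuation satisfies the formula. The behavior on trees that are not encodings is irrelevant.

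**Lemma 4.**

- **(R1)** *Atoms are regular. Regular formulas are closed under Boolean operations and under quantification over strategy variables.*
- **(R2)** *Let $\theta$ be regular and have no free strategy variable. Let $\Lambda$ be a possibly empty conjunction of literals $\mathit{Fol}(\pi,x)$ and $\neg\mathit{Fol}(\pi,x)$, all with the same path $\pi$. Then $\exists\pi.(\Lambda\wedge\theta)$ is regular.*

*Proof.* (R1) Goals and $\mathit{Run}$ atoms are checked by a word automaton along any fixed branch. For $\mathit{Fol}(\pi,x)$, the automaton follows the branch $r_1r_2\cdots$, guessing each direction and verifying it on arrival. Boolean operations are covered by Proposition 1. Every labeling by actions encodes a strategy, so $\exists x$ is handled by nondeterminization and projection.

(R2) In an encoding for $\theta$, all subtrees at the same depth are equal. Erasing the directions from the transitions of the APT therefore gives an alternating word automaton for $\theta$. Convert it to a Büchi automaton.

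The new tree automaton guesses a record for $\pi$ and walks down the branch $r_1r_2\cdots$. At depth $n$ it finds the $n$th letters of the other records and the actions $f_x(\dot s r_1\cdots r_n)$. It runs the Büchi automaton, checks the positive literals at every step, and requires each negative literal to be witnessed eventually. ∎

### 6.3 Constructing Summaries

Rule (R2) needs a particular order of elimination. To find one, we push the quantifiers of (2) inward.

**Definition 3.** For an existential level $i$, a *cell of level $i$* is a formula $\exists U.(\theta_1\wedge\cdots\wedge\theta_n)$, with $n\ge1$, such that:

- each $\theta_a$ is a literal or a cell of level greater than $i$;
- the greatest level of a free variable of each $\theta_a$ is $i$;
- $U$ consists of the variables of level $i$ that are free in some $\theta_a$;
- the $\theta_a$ cannot be split into two nonempty groups that share no variable of $U$.

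For universal levels, we use $\forall$ and $\vee$ instead.

**Lemma 5.** *Formula (2) is effectively equivalent to a positive Boolean combination of closed cells.*

*Proof.* We show, for $i=k+1,\ldots,1$, that the part of (2) starting at block $i$ is equivalent to a positive Boolean combination of literals and cells of level at least $i$, whose free variables have level less than $i$.

For $i=k+1$, take the negation normal form. For an existential block $i$, take a disjunctive normal form and distribute $\exists V_i$. In each disjunct, move the conjuncts without a free variable of level $i$ out of the quantifier. Split the others into groups connected by variables of level $i$. Each group yields a cell. Universal blocks are dual. ∎

A cell is a *head* if it is outermost or if its immediately enclosing cell has the opposite quantifier.

**Proposition 2.** *If $D(\varphi)$ has no tangle, then every head in the formula of Lemma 5 is regular.*

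*Proof sketch.* Merge the head with the adjacent cells that have its quantifier. Tangle-freeness and Menger's theorem imply that every comparison between a path bound there and a path bound there or further inside is cut off from the free strategies by a single path, which we call a gate. Everything behind a gate can be summarized by a word automaton. The gate is then eliminated by (R2), and the remaining strategies by (R1). Appendix A gives the full proof. ∎

### 6.4 Model-Checking Algorithm

**Algorithm 1.** To decide whether $\varphi$ holds in $\dot s$:

1. Evaluate each nested formula recursively in all states, and replace it by a fresh proposition.
2. Build (2) and normalize it by Lemma 5.
3. Construct automata for all heads, from the inside out, by Proposition 2.
4. Test the automata of the closed cells for emptiness, and evaluate the Boolean combination.

A closed cell has exactly one encoding, over a one-letter alphabet, so step 4 determines its truth value. This proves Theorem 1.

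### 6.5 Model-Checking Complexity

**Theorem 2.** *For each fixed $k\ge1$, model checking HyperSL[TF] formulas in which every prefix has at most $k$ blocks is in $2k$-EXPTIME.*

The proof is in Appendix A.4. For HyperSL[SPE], the bound of [4] is $2m$-EXPTIME, where $m$ is the number of paths. Theorem 2 improves that bound when $k<m$. We do not claim that it is optimal.

## 7 Beyond HyperSL[TF]

We reduce from the domino problem. Given a finite nonempty set $T$ of tiles and relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, it is undecidable whether $\mathbb N^2$ can be tiled in accordance with these relations [1].

Call a triple $\vec t=(t_0,t_1,t_2)$ *legal* if $(t_0,t_1)\in\mathit{Hor}$ and $(t_0,t_2)\in\mathit{Ver}$. We assume that legal and illegal triples both exist, since the instance is trivial otherwise. For $u\in\{\mathtt a,\mathtt b\}^*$, put

$$N_0(u)=u,\qquad N_1(u)=\mathtt au,\qquad N_2(u)=u\mathtt b.$$

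A tiling exists if and only if some $\tau:\{\mathtt a,\mathtt b\}^*\to T$ satisfies

$$\big(\tau(N_0(u)),\tau(N_1(u)),\tau(N_2(u))\big)\text{ is legal for every }u. \tag{3}$$

Indeed, a tiling gives such a $\tau$ by counting the two letters. Conversely, restricting $\tau$ to $\mathtt a^*\mathtt b^*$ gives a tiling.

### 7.1 Sharing Between Conjuncts

**Proposition 3.** *With two agents, model checking is undecidable for formulas*

$$\exists x.\forall y.\exists z.\ (\psi_1\wedge\psi_2)[\pi_1:(y,y),\ \pi_2:(z,z),\ \pi_3:(z,x)],$$

*where $\psi_1$ mentions only $\pi_1,\pi_2$ and $\psi_2$ mentions only $\pi_3$.*

*Proof.* From the states $s_0,\mathtt a,\mathtt b$, agent 1 moves to one of $\mathtt a,\mathtt b,?,!$. From $!$, it moves to an illegal triple. In state $?$, both agents name a tile. The play moves to that tile if they agree, and to $\mathit{err}$ otherwise. Tiles, triples and $\mathit{err}$ are sinks. Each state has its own proposition.

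Let $\psi_1$ say that if $\pi_1=s_0\,u\,!\,\vec t^{\,\omega}$, then $\pi_2=s_0\,N_d(u)\,?\,t^\omega$ for some $d$ and some $t\ne t_d$. This is expressible in LTL because positions are shifted by at most one. Let $\psi_2=\mathsf G\,\neg\mathit{err}_{\pi_3}$.

Let $\tau(u)$ be the tile that $x$ names after $s_0u?$. If $\pi_2$ has the required form, then $\pi_3$ follows it up to $?$, and avoids $\mathit{err}$ exactly when $t=\tau(N_d(u))$. So the formula asserts that some $\tau$ differs from every illegal triple at every $u$. This is (3). ∎

Each conjunct, taken with its own paths and quantifiers, is in HyperSL[SPE]. Only $z$ is shared, and its two paths occur in different conjuncts. The suggestion in the conclusion of [4] therefore fails if it is read as allowing HyperSL[SPE] conjuncts to share arbitrary strategies. Lemma 3 shows that it holds for outermost existential strategies. The tangle in Proposition 3 is $x\,\pi_3\,z\,\pi_2\,\pi_1\,\pi_2\,z\,\pi_3\,x$.

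### 7.2 Arbitrary Tangles

**Theorem 3.** *Let $D$ be a dependency graph with a tangle. There are a finite set of agents, a prefix and profiles such that model checking is undecidable for the formulas with this prefix, these profiles and dependency graph $D$. No nested formulas are needed.*

*Proof sketch.* The ends of the tangle hold the data of a domino instance. One player claims to have two related words that are consistent with the two ends. The words are passed along the tangle, and a player who corrupts them loses. Since paths may repeat, the whole tangle cannot be checked at once. We cut a tangle of maximal depth into pieces and let the opponent challenge one of them. Appendix B gives the full proof. ∎

**Corollary 1.** *Let $D$ be a dependency graph. Model checking the formulas with graph $D$, without nested formulas and over arbitrary finite sets of agents, is decidable if and only if $D$ has no tangle.*

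## 8 Conclusion and Future Work

Tangles determine exactly which dependency graphs admit model checking. The decidable side unites HyperSL[SPE] with SL with Boolean goals, and its complexity is elementary for each fixed number of quantifier blocks.

Dependency graphs do not record which agent plays a strategy or which Boolean connectives join the goals. Restricting either can give further decidable cases, and we leave their classification open. We also leave open whether Theorem 2 is tight.

## A Additional Material for Section 6

We prove Proposition 2 and Theorem 2.

### A.1 The Graph of the Normal Form

Rename the bound variables in the formula of Lemma 5 apart. Each variable is now a copy of a vertex of $D(\varphi)$ and inherits its level. Let $D'$ be the graph on these copies in which two variables are adjacent if they occur in a common literal. Every edge of $D'$ is a copy of an edge of $D(\varphi)$. In particular:

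> **(C0)** If a neighbor of a path has a greater level than that path, then the neighbor is a path.

For a cell $\theta$, let $K(\theta)$ be the set of variables bound anywhere in $\theta$.

**Lemma 6.**

- **(C1)** *The set $K(\theta)$ is connected in $D'$. Its outside neighbors are exactly the free variables of $\theta$, and they have smaller levels than all vertices of $K(\theta)$.*
- **(C2)** *If $D(\varphi)$ has no tangle, then neither has $D'$.*

*Proof.* (C1) Each literal contains a variable bound by its immediately enclosing cell. This gives the description of the neighbors, and the statement on levels follows from Definition 3. Connectivity follows by induction. Each part $\theta_a$ connects its free variables in $U$, either directly or through $K(\theta_a)$, and the parts are connected through $U$.

(C2) Project a tangle of $D'$ to $D(\varphi)$. Only (T3) needs an argument, and only for two distinct copies of one path. They are bound by distinct cells of the same level, so neither cell contains the other. A walk between the copies must leave the first cell, and by (C1) it then visits a smaller level. ∎

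### A.2 Gates

We prove Proposition 2 by induction on the nesting of heads. Negation does not affect tangles or regularity, so it suffices to treat an existential head $\theta$.

Pull out the quantifiers of all cells that are reached from $\theta$ through existential cells only. This gives

$$\theta\equiv\exists U.\bigwedge_a\eta_a,$$

where each $\eta_a$ is a literal or a universal head. Each $\eta_a$ is regular, by (R1) or by induction.

Let $K=K(\theta)$, and let $F$ be the set of free strategy variables of $\theta$. If $F=\emptyset$, we eliminate the strategy variables of $U$ by (R1) and then its paths by (R2). So assume $F\ne\emptyset$.

An *exit* of $v\in K$ is a walk from $v$ to $F$ whose vertices, except the last, lie in $K$. By (C1), every $v\in K$ has an exit. For a path $\gamma\in U$, let

$$A_\gamma=\{v\in K\setminus\{\gamma\}:\text{every exit of }v\text{ visits }\gamma\},\qquad B_\gamma=A_\gamma\cup\{\gamma\}.$$

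The definition immediately gives:

> **(C3)** Every neighbor in $K\cup F$ of a vertex of $A_\gamma$ lies in $B_\gamma$.

A *gate* is a path in $U$ that lies in no $A_\gamma$.

**Lemma 7.** *The sets $B_\gamma$, for $\gamma$ a gate, are pairwise disjoint and contain all paths of $U$.*

*Proof.* If $\delta\in A_\gamma$, then the shortest exit of $\gamma$ is shorter than that of $\delta$. Moreover, $\delta\in A_\gamma$ and $\gamma\in A_{\gamma'}$ imply $\delta\in A_{\gamma'}$. So every path of $U$ lies in $B_\gamma$ for some gate $\gamma$.

Suppose $v\in A_\gamma\cap A_{\gamma'}$ for distinct gates. An exit of $v$ visits one of them first, say $\gamma$. Then (C3) gives $\gamma\in A_{\gamma'}$, a contradiction. ∎

**Lemma 8.** *Every path $\rho\in K$ adjacent to a gate $\gamma$ lies in $A_\gamma$.*

*Proof.* Suppose $\rho\notin A_\gamma$. We construct a tangle in $D'$, contradicting (C2).

No single path $\delta\in U$ lies on all exits of both $\gamma$ and $\rho$. For $\delta\ne\gamma$ this would give $\gamma\in A_\delta$, and for $\delta=\gamma$ it would give $\rho\in A_\gamma$.

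Join a new source to $\gamma$ and $\rho$ by arcs of capacity one. Give the paths of $U$ vertex capacity one, leave everything else in $K$ unbounded, and use $F$ as the sink. Every cut has capacity at least two. By the max-flow min-cut theorem, there are simple exits $W_1$ of $\gamma$ and $W_2$ of $\rho$ that share no path of $U$.

Since $\theta$ is not closed, it has an immediately enclosing cell, which is universal. That cell binds a free variable $p$ of $\theta$, and $\ell(p)$ is the greatest level of a free variable of $\theta$. There are two cases.

- *$p$ is a strategy variable.* Take a simple walk from $p$ through $K$, and stop at its first vertex in $K$ that lies on $W_1$ or $W_2$. Reroute one exit that contains this vertex along the walk to $p$. Both exits remain simple, and they still share no path of $U$.
- *$p$ is a path.* Suppose some $x\in F$ is existential. Then $\ell(p)-\ell(x)$ is positive and odd. Follow a simple walk from $x$ through $K$ to $p$, and return the same way. By (C0) and (C1), this is a tangle of depth $\ell(p)$. So we may assume that all of $F$ is universal.

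Let $W$ be the reverse of $W_1$, followed by the edge $\gamma\rho$ and then by $W_2$. In both cases, the greater of the levels of its two ends is universal. The walk $W$ satisfies (T1).

For (T3), a repeated path occurs once in $W_1$ and once in $W_2$, so it is not in $U$. It is bound by a cell inside some $\eta_a$. Between the two occurrences, $W$ visits $\gamma$, which is bound outside that cell. By (C1), it visits a smaller level on the way.

For (T2), let $v$ be an interior vertex of least level, bound by the cell $\theta'$. By (C1), the whole interior lies in $K(\theta')$. In particular $\gamma\in K(\theta')$, so $\theta'$ is not inside any $\eta_a$. Hence $v\in U$, and the depth of $W$ is an existential level. The ends have smaller levels by (C1). Thus $W$ is a tangle. ∎

### A.3 Proof of Proposition 2

For each gate $\gamma$, we collect two groups of conjuncts $\eta_a$:

- $\Lambda_\gamma$ is the conjunction of the literals $\mathit{Fol}(\gamma,x)$ and $\neg\mathit{Fol}(\gamma,x)$ with $x\notin A_\gamma$.
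- $\Omega_\gamma$ is the conjunction of all other $\eta_a$ that have a free variable in $B_\gamma$.

We claim that every free variable of $\Omega_\gamma$ lies in $B_\gamma$ or is a free path of $\theta$.

For a literal with a variable in $A_\gamma$, this is (C3). Any other literal of $\Omega_\gamma$ contains $\gamma$ and no strategy variable, so Lemma 8 applies.

Now let $\eta_a$ be a head with a free variable $v\in B_\gamma$. By (C1), $v$ has a neighbor $v'\in K(\eta_a)$ of greater level. If $v\in A_\gamma$, then $v'\in A_\gamma$ by (C3). If $v=\gamma$, then $v'\in A_\gamma$ by (C0) and Lemma 8. The set $K(\eta_a)$ is connected and avoids $\gamma$, so (C3) puts all of it in $A_\gamma$. One more application of (C3) proves the claim.

By Lemma 7, the groups of different gates are therefore disjoint. By (C3), the strategy variables of $\Lambda_\gamma$ lie in no $B_{\gamma'}$ with $\gamma'$ a gate.

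Let $\Xi$ be the conjunction of the remaining $\eta_a$, and let $U_0=U\setminus\bigcup_{\gamma\text{ gate}}B_\gamma$. By Lemma 7, $U_0$ contains only strategy variables. We obtain

$$\theta\equiv\exists U_0.\ \Big(\Xi\wedge\bigwedge_{\gamma\text{ gate}}\exists\gamma.\big(\Lambda_\gamma\wedge\exists(U\cap A_\gamma).\,\Omega_\gamma\big)\Big). \tag{4}$$

In $\exists(U\cap A_\gamma).\Omega_\gamma$, first eliminate the strategy variables by (R1). No free strategy variable remains, so (R2) eliminates the paths of $U\cap A_\gamma$. Then eliminate $\gamma$ by (R2), using $\Lambda_\gamma$. Finally, (R1) handles the conjunction and $U_0$. ∎

### A.4 Proof of Theorem 2

Write $E_d$ for a $d$-fold exponential of a polynomial in the input size. Before renaming, a cell is determined by a set of literals and cells of greater level. By downward induction, there are at most $E_{k-i+1}$ cells of level at least $i$, and a cell of level $i$ has length at most $E_{k-i}$. The normal form can thus be computed in time $E_{k+1}\le E_{2k}$.

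We show that the automaton of a head of level $i$ can be built in time $E_{2(k-i+1)}$. By induction, some $M=E_{2(k-i)}$ bounds the input size, the length of the head, and the total number of states of the automata for its conjuncts. All alphabets have size $2^{\mathrm{poly}(M)}$. We evaluate (4) as follows.

1. Nondeterminize the automata for $\Xi$ and for each $\Omega_\gamma$. Project all strategy variables of $U\cap A_\gamma$ at once. This costs one exponential in $M$.
2. View the result for $\Omega_\gamma$ as an alternating word automaton and convert it to a Büchi automaton. Project all paths of $U\cap A_\gamma$ at once. This costs a second exponential.
3. Apply the construction of (R2) to this Büchi automaton. It yields a nondeterministic Büchi tree automaton that is larger by a factor $2^{\mathrm{poly}(M)}$.
4. Intersect these at most $M$ automata with the nondeterministic automaton for $\Xi$, and project $U_0$. The product is still doubly exponential in $M$.

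If $F=\emptyset$, steps 1 and 2 are applied to the whole conjunction. In particular, closed cells are decided by emptiness tests for Büchi word automata of size $E_{2k}$. Nested formulas add polynomially many calls. ∎

## B Proof of Theorem 3

### B.1 An Undecidable Problem on Two Arenas

An *arena* is a finite directed graph without dead ends, with an initial node and a set of *oracle nodes*. Its *words* are the infinite walks from the initial node. A *policy* maps each finite walk from the initial node to a successor of its last node. A word *obeys* a policy if it follows the policy after every prefix that ends in an oracle node.

A *link* between arenas $H_1$ and $H_2$ is an injective partial map $R$ from words of $H_1$ to words of $H_2$. It is given by first-order formulas that define, for both $R$ and $R^{-1}$, the domain and the letter of the image at each position.

**Lemma 9.** *For each $Q\in\{\exists,\forall\}$, it is undecidable whether given arenas $H_1,H_2$ and a link $R$ satisfy*

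$$Qf_1.\ \forall f_2.\ \exists w\in\operatorname{dom}R.\quad w\text{ obeys }f_1\ \text{ and }\ R(w)\text{ obeys }f_2, \tag{5}$$

*where $f_c$ ranges over the policies of $H_c$.*

*Proof.* Take a domino instance. Let $Z$ be the set of legal triples if $Q=\forall$, and the set of illegal triples if $Q=\exists$.

Both arenas have initial node $\triangleright$ and edges from each of $\triangleright,\mathtt a,\mathtt b$ to each of $\mathtt a,\mathtt b,?$. The successors of $?$ are the tiles in $H_1$ and the triples of $Z$ in $H_2$. These lead to all nodes $\mu\in\{0,1,2\}\times T\times Z$, which are sinks. For $\mu=(d,t,\vec t)$ with $t\ne t_d$, put

$$R\big(\triangleright\,N_d(u)\,?\,t\,\mu^\omega\big)=\triangleright\,u\,?\,\vec t\,\mu^\omega.$$

Each $N_d$ is injective, $\mu$ is retained, and positions shift by at most one. So $R$ is a link.

For $Q=\forall$, let $?$ be the only oracle node of each arena. The policies amount to maps $\tau:\{\mathtt a,\mathtt b\}^*\to T$ and $\tau':\{\mathtt a,\mathtt b\}^*\to Z$. Then (5) fails exactly when some such maps satisfy $\tau(N_d(u))=\tau'(u)_d$ for all $u$ and $d$. This is equivalent to (3).

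For $Q=\exists$, also make $\triangleright,\mathtt a,\mathtt b$ oracle nodes of $H_2$, and extend $R$ by the identity on $\triangleright\{\mathtt a,\mathtt b\}^\omega$. A policy $f_2$ now dictates either a word of this last form, which obeys every $f_1$, or an address $u$ and an illegal triple $\vec t$. In the second case, a witness exists exactly when $\tau(N_d(u))\ne t_d$ for some $d$. So (5) holds exactly when some $\tau$ satisfies (3). ∎

### B.2 Cutting a Tangle into Legs

Let $D$ have $k$ levels, and fix a tangle $v_0\cdots v_{n+1}$ of maximal depth $j$. We may assume that level $j$ is existential. Otherwise, we flip all quantifiers, carry out the construction, and negate the resulting formula.

Among the endpoints of the comparison edges used by the tangle, choose one of least level $h$. After possibly reversing the walk, it is $v_e$, and the edge is $v_ev_{e+1}$. The two *halves* of the tangle are

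$$\text{half }1:\ v_e\,v_{e-1}\cdots v_0,\qquad\qquad\text{half }2:\ v_e\,v_{e+1}\cdots v_{n+1}.$$

We write $x_1=v_0$ and $x_2=v_{n+1}$.

A *milestone* is a position of a half whose level is smaller than that of all earlier positions of the half. Position $e$ and the two ends are milestones. Every milestone other than $e$ holds a strategy variable. A path there would have a predecessor of greater level, and so would be an endpoint of a comparison edge with level less than $h$.

The *leg* $(i,c)$ is the part of half $c$ from an interior milestone of level $i$ to the next milestone, if there is a milestone of that level. All its vertices except the last have level at least $i$. The legs $(h,1)$ and $(h,2)$ both start at position $e$.

**Lemma 10.**

1. *All interior milestones are existential.*
2. *No path on a leg $(i,c)$ uses a universal variable $y$ with $j<\ell(y)<i$.*
3. *A path of level $i$ occupies at most one position in the union of the legs $(i,1)$ and $(i,2)$.*

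*Proof.* For $j\le i\le h$, let $I_i$ be the maximal interval of positions that contains $e$ and has only levels at least $i$. It contains $e+1$. Its two *flanks*, the positions just outside it, are milestones that hold strategy variables.

(1) Suppose not, and let $i$ be the least level of a universal interior milestone. Then $i>j$, so $I_i$ is not the whole interior. A flank of greatest level is therefore interior, and it is existential by the choice of $i$. So $I_i$ with its flanks is a tangle of depth $i>j$, a contradiction.

(2) Suppose such a path occurs at position $s$, and let $l=\ell(y)$. Then $s\in I_i\subseteq I_{l+1}$. If $s\le e$, walk from $y$ to $v_s$ and on to the right flank of $I_{l+1}$. If $s>e$, walk from the left flank to $v_s$ and then to $y$.

This walk uses the edge $v_ev_{e+1}$ and inherits (T3). The greater level of its ends is $l$. Its interior is an interval containing $e$, so its depth is attained at a milestone and is existential by (1). It is a tangle of depth greater than $l>j$, a contradiction.

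(3) All paths on these legs lie in $I_i$, so this follows from (T3). ∎

By (T2), an end of greatest level is universal. Let $Q$ be the quantifier of the other end, and take an instance of Lemma 9 for $Q$. If $\ell(x_1)>\ell(x_2)$, exchange the arenas and invert the link. The policy of $H_c$ is now quantified like $x_c$, and in the same order. We still refer to this statement as (5).

We construct a CGS and a formula with graph $D$ that holds exactly when (5) does. We read the prefix as a game in which Eve chooses the existential strategies and Adam the universal ones.

### B.3 The Game Structure

**Agents.** Let $\mathit{Agts}=\prod_\rho\mathit{Var}(\rho)$, where $\rho$ ranges over all paths. Let the profile $\vec x_\rho$ be the projection to coordinate $\rho$. Its range is $\mathit{Var}(\rho)$. These profiles are distinct, because two paths of a dependency graph never have the same singleton set $\mathit{Var}$.

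A *move on $\rho$* is a map $\alpha:\mathit{Var}(\rho)\to\mathbb A$, and it yields the action profile $\alpha\circ\vec x_\rho$. If $\alpha$ is not constant, this action profile depends on coordinate $\rho$ and on no other, so it determines both $\rho$ and $\alpha$. We may therefore define the transitions separately for each path, provided that the effect of a constant move does not depend on the path. Action profiles that arise from no move are treated arbitrarily.

**Roles.** For each $i<k$ for which some leg $(i,c)$ exists, fix a strategy variable $y_i$ of level $i+1$. These variables are the *selectors*. They are universal by Lemma 10(1).

The *router* of a path $\rho$ is the selector of least level in $\mathit{Var}(\rho)$. If $\rho$ uses no selector, its router is a fixed variable of level $\ell(\rho)$ in $\mathit{Var}(\rho)$.

The *carriers* of $\rho$ are the variables of level at least $j$ in $\mathit{Var}(\rho)$.

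**States and actions.** The states are $s_0$, the nodes of the disjoint arenas $H_1$ and $H_2$, and the sinks described below. Each state has its own proposition. An action consists of:

- a *signal* in $\{0,1,2\}$;
- a *table* mapping paths to $\{1,2\}$;
- a *tag*, with as many possible values as there are strategy variables;
- an arena node.

At an arena node $q$, an action *proposes* its last component if that is a successor of $q$, and a fixed successor of $q$ otherwise.

**The first step on $\rho$.** Suppose that $\rho$ uses a selector or that the move is constant. Let $c$ be the signal of the router. If $c\ne0$, the play enters the initial node of $H_c$. If $c=0$, it enters a sink that lists the selectors in $\mathit{Var}(\rho)$ with a nonzero signal, together with their signals. This list is empty for a constant move.

In all other cases, the play enters the initial node of $H_c$, where $c$ is the entry for $\rho$ in the table of the router.

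**Later steps on $\rho$.** At a node $q$ of $H_c$, the *voters* are the carriers of $\rho$, together with $x_c$ if $x_c\in\mathit{Var}(\rho)$ and $q$ is an oracle node. If $\rho$ has no carrier, all its variables vote. If all voters propose the same node, the play moves there. Otherwise it enters a sink that lists the proposal of each voter.

In both kinds of step, the effect of a constant move is independent of $\rho$, as required.

A strategy $z$ has an action at $s_0$ and induces a policy on each arena. These three can be chosen independently. The *signal of $z$* is the signal of its action at $s_0$. We write $\mathit{word}_c(z)$ for the word of $H_c$ obtained by following its policy at every step.

**Lemma 11.** *The player who chooses level $l$ can send each path of level $l$ that uses no selector to either arena, independently for all these paths. This places no constraint on policies or on the signals of selectors.*

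*Proof.* The player picks tags that differ from each other and from all earlier tags, and writes the desired arenas into the tables. Among these paths, the first move is then constant only if $\mathit{Var}(\rho)=\{z\}$. There is at most one such path for each $z$, and the player routes it by the signal of $z$, which is not a selector. ∎

We say that Adam *challenges $(i,c)$* if $y_i$ is the selector of least level with a nonzero signal, and that signal is $c$. If all selectors before $y_i$ have signal $0$, then the signal of $y_i$ can be read from the second state of any path that uses $y_i$. So the challenge, or its absence, is expressible by a Boolean combination of goals on single paths.

### B.4 The Body

Fix $g\in\mathit{Var}(v_e)$ of level $h$. The *value* $w$ of a leg $(i,c)$ is:

- $\mathit{word}_1(g)$ for the leg $(h,1)$;
- $R(\mathit{word}_1(g))$, which may be undefined, for the leg $(h,2)$;
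- $\mathit{word}_c(z)$ for a leg that starts at a strategy variable $z$.

A leg that ends at an interior milestone $z'$ is *sound* if $w$ is defined and equals $\mathit{word}_c(z')$. The leg that ends at $x_c$ is *sound* if $w$ is defined and obeys the policy of $x_c$ on $H_c$. Two facts are immediate:

- Soundness of $(i,c)$ depends only on the strategies of level at most $i$.
- If all legs are sound, then $\mathit{word}_1(g)$ obeys the policy of $x_1$, and its image under $R$ obeys that of $x_2$.

Each occurrence of a path on a leg has a *due word*. At position $e$, it is $\mathit{word}_1(g)$, in $H_1$. At every other position, it is $w$, in $H_c$. The occurrence *passes* if its play is $s_0$ followed by its due word.

The *test* of a leg takes the first occurrence that does not pass, if there is one, and assigns blame as follows.

1. If the due word is undefined, it blames Eve.
2. Otherwise, if the first step is wrong, it blames the owner of the router.
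3. Otherwise, consider the step at which the play leaves the due word. The test blames Adam if some universal carrier proposes a wrong node at that step, and Eve if not.

The test *succeeds* unless it blames Eve.

**Lemma 12.** *Success of a test is expressible by a Boolean combination of goals, each on one path or on two paths joined by a comparison edge of $D$. If all occurrences on a leg pass, then the leg is sound.*

*Proof.* If a play spells a word of an arena, then every carrier has proposed each step of that word. So the word is the word of each carrier in that arena.

For the first claim, consider an occurrence of $\rho$, and assume that all earlier occurrences on the leg pass. It suffices to describe the outcome for $\rho$ under this assumption.

Suppose first that the occurrence is at position $e$ or is preceded by a strategy variable. Let $z$ be $g$ or that variable, respectively. Then $z$ is a carrier of $\rho$, and the due word is the word of $z$. This holds by definition at the start of the leg. Elsewhere it holds because $z$ is also a carrier of the previous path, which passed with the same due word. Once in the right arena, $\rho$ can therefore leave its due word only by entering a sink. That sink shows all proposals, and the proposal of $z$ is the correct one. So the outcome is a first-order property of $\rho$ alone.

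Suppose next that the occurrence is preceded by a path $\rho'$. Then $\rho'\rho$ is a comparison edge. The due word is the word spelled by $\rho'$ or its image under $R$. Its existence and its letters are first-order definable from $\rho'$. At the first wrong step inside the arena, either a sink shows all proposals, or all voters proposed the node that was reached. So the outcome is a first-order property of $\rho'$ and $\rho$.

In both cases, Proposition 1(3) supplies the goals.

For the second claim, the last path of the leg spells $w$ and uses the last vertex of the leg. If that vertex is interior, it is a carrier, so its word is $w$. If it is $x_c$, it votes at every oracle node, so $w$ obeys its policy. ∎

We can now define the body.

- If Adam challenges $(i,c)$, the body requires the test of that leg to succeed. It is true if there is no such leg.
- If there is no challenge and $h<k$, the body is true.
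- If there is no challenge and $h=k$, the body requires the tests of $(h,1)$ and $(h,2)$ to succeed.

We also conjoin a valid goal for each comparison edge of $D$. The formula then has dependency graph exactly $D$.

### B.5 Correctness

**If (5) holds, then Eve wins.** If she owns an end, she gives it the policy provided by (5). When she reaches level $j$, both ends are fixed. She picks words $w_1$ and $w_2=R(w_1)$ that obey their policies. She gives each of her variables $z$ of level at least $j$ the words $\mathit{word}_1(z)=w_1$ and $\mathit{word}_2(z)=w_2$.

At each of her levels $l$, she routes by Lemma 11. If Adam has already challenged some $(i,c)$, she sends her paths of level $l$ to $H_c$. Otherwise, she sends the paths of level $l$ on the legs $(l,1)$ and $(l,2)$ to the arenas of their due words. This is consistent by Lemma 10(3).

Consider a leg $(i,c)$ that the body tests. Eve routed its paths of level $i$ before any challenge. She routed its paths of greater level, if she owns their routers, after the challenge $(i,c)$. So rule 2 never blames her.

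By Lemma 10(1), she owns $g$ and all strategy variables at interior milestones. Hence the due word is $w_1$ at position $e$ and $w_c$ elsewhere, and rule 1 does not apply. Along the due word, her carriers propose the correct node. So does the end variable whenever it votes. Any deviation thus involves a wrong proposal by a universal carrier, and rule 3 blames Adam. The body is true.

**If (5) fails, then Adam wins.** He chooses the policies of his ends so that no witness for (5) exists. Some leg will then be unsound, however the game continues.

He gives his selectors signal $0$ until, at some level $i+1$, he sees that a leg $(i,c)$ is unsound. He challenges that leg. From level $i+1$ on, he gives every selector signal $c$ and sends all other paths that he routes to $H_c$. If the value $w$ of the leg is defined, he also gives each of his variables of level greater than $i$ the word $w$ in $H_c$.

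By Lemma 10(2), every universal router or carrier of a path on this leg has level greater than $i$. If the leg contains position $e$, then $i=h$, so the path there has no universal router or carrier. All other occurrences are due in $H_c$ with word $w$. Hence the test cannot blame Adam. By Lemma 12, some occurrence does not pass, so the test blames Eve and the body is false.

If Adam never challenges, the unsound leg has level $k$, so $h=k$. The body then tests that leg. By Lemma 10(2), all routers and carriers on it are existential, so the test again blames Eve.

The formula therefore holds exactly when (5) does. The CGS and the body are computable from the instance, while the agents, the prefix and the profiles depend only on $D$. Theorem 3 follows from Lemma 9. ∎
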